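# DISTRIBUTION-FREE DOMINANCE IN PREDICTIVE DENSITY ESTIMATION FOR REGRESSION

Claude

*Autonomous unpublished manuscript*

In the normal linear model, shrinkage can reduce the Kullback–Leibler risk of the uniform prior Bayes predictive density. We show that a reduction can be guaranteed without assuming the model. With $p\ge3$ predictors, passing posterior draws through the James–Stein estimator strictly increases the cross-validated log score on every data set whose training designs have full rank. It therefore reduces risk under every exchangeable law of predictors and responses for which the comparison is defined. The Student predictive density can be improved in the same sense for every $p\ge1$, provided also that the training residuals are nonzero. Multiple shrinkage versions retain the guarantee, and they satisfy an oracle inequality in the normal model with one future observation and leverages at most $1/4$. Finally, in any model with conditionally independent observations and proper posteriors, a formal Bayes predictive density admits a nontrivial improvement that loses on no data set exactly when Eaton's Markov chain is transient.

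## 1. INTRODUCTION

A vector $X$ of $m$ responses is observed together with an $m\times p$ matrix $A$ of predictors. A density $\hat p(y|x)$ is wanted for the $n$ responses $Y$ that go with a further $n\times p$ matrix $B$. The usual working model is

$$X\sim N_m(A\beta,\sigma^2I),\qquad Y\sim N_n(B\beta,\sigma^2I),\qquad\text{independently}.\tag{1}$$

For known variance we take $\sigma^2=1$. The uniform prior on $\beta$ then leads to

$$\hat p_U(y|x)=\int p(y|\beta)\,\pi_U(d\beta|x),\qquad \pi_U(\cdot|x)=N_p(\hat\beta_x,\Sigma_A),\tag{2}$$

where $\Sigma_A=(A'A)^{-1}$ and $\hat\beta_x=\Sigma_AA'x$. For unknown variance, the prior $d\beta\,d\sigma/\sigma$ leads to the Student density $\hat p_t$ behind the textbook prediction interval. Both are minimax under Kullback–Leibler (KL) loss (Liang and Barron, 2004).

Building on Komaki (2001) and George, Liang, and Xu (2006), George and Xu (2008) found superharmonic priors whose Bayes rules dominate $\hat p_U$. By mixing such priors they allowed for uncertainty about which predictors matter. Kobayashi and Komaki (2008) obtained related results, including some for rotation invariant random designs. For unknown variance, see Kato (2009) and Boisbunon and Maruyama (2014). Fourdrinier, Marchand, and Strawderman (2019) weakened normality to spherical symmetry. All of these guarantees require a correctly specified mean and spherical errors.

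Doubt about a regression model is seldom confined to the list of predictors. We therefore assume only that the $N=m+n$ rows, each consisting of a predictor vector and a response, have an exchangeable law $P$. This covers random sampling from any population, whether nonlinear, heteroskedastic or heavy tailed. A rule $\hat p$ is compared with a baseline $\hat p_0$ through

$$D_P(\hat p,\hat p_0)=E_P\log\frac{\hat p(Y|X)}{\hat p_0(Y|X)},\tag{3}$$

where dependence on $A$ and $B$ is suppressed. This is the reduction in KL risk whenever the risks are finite. Our question is whether one rule can make (3) positive for all $P$ at once.

In Section 2 we show that it can when $p\ge3$. Any estimator $\delta$ of a $p$-variate normal mean, with finite quadratic risk $R_Q(\mu,\delta)$, yields a predictive density $\hat p_\delta$ that satisfies

$$\text{cross-validated log score gain over }\hat p_U\ \ge\ \frac n{2N}\{p-R_Q(\hat\mu,\delta)\}$$

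on every data set with full rank training designs. Here $\hat\mu$ is the standardized least squares estimate. Thus the risk reduction of $\delta$ at a parameter value becomes a deterministic gain at a data set.

Section 3 treats unknown variance and hierarchical working models, and improves on $\hat p_t$ for every $p\ge1$. Section 4 returns to model uncertainty. There we construct a multiple shrinkage rule that keeps the distribution-free guarantee. Under (1), with $n=1$ and leverages at most $\min(1/4,1/\log p)$, its risk is $O(s\log(ep/s)/N)$ when $\beta$ has $1\le s\le p-3$ nonzero components. Section 5 determines when improvement on every data set is possible in a general model. It shows in particular that $p\ge3$ is necessary for $\hat p_U$.

Exchangeability and leave-one-out arguments were used by Forster and Warmuth (2002) and Mourtada and Gaïffas (2022) to study prediction under misspecification. They bound the excess risk over the best member of the model, which is a different comparison from (3). The connection between admissibility and recurrence is due to Brown (1971) and Eaton (1992). For KL prediction, see also Komaki (2006) and Takanashi and McAlinn (2026). Those results evaluate risk inside the model. To our knowledge, dominance of a formal Bayes predictive density under all exchangeable laws is new.

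## 2. PREDICTIVE DENSITIES FROM MINIMAX ESTIMATORS

Write

$$C=\begin{pmatrix}A\\B\end{pmatrix},\qquad z=\begin{pmatrix}x\\y\end{pmatrix},$$

and let $c_i'$ be the $i$th row of $C$. Let $\mathcal J$ be the family of $n$-element subsets of $\{1,\dots,N\}$. For $J\in\mathcal J$, let $\hat p(z_J|z_{-J})$ be the value of a rule when the rows in $J$ are held out. The *cross-validated gain* at the data set $(C,z)$ is

$$\Delta(\hat p,\hat p_0)=\operatorname*{ave}_{J\in\mathcal J}\ \log\frac{\hat p(z_J|z_{-J})}{\hat p_0(z_J|z_{-J})}.\tag{4}$$

A rule is *symmetric* if it is unaffected by reordering the past rows or the future rows.

Given a working model and a prior, a data set is *regular* if the marginal densities of $z$ and of every $z_{-J}$ are positive and finite. For $\hat p_U$, this means that any $m$ rows of $C$ have rank $p$. For $\hat p_t$, each such set of rows must also have a positive residual sum of squares. If $P$ is exchangeable and the baseline $\hat p_U$ or $\hat p_t$ is almost surely defined, then the data are almost surely regular.

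**LEMMA 1.** *If $\hat p$ and $\hat p_0$ are symmetric, $P$ is exchangeable, and the expectation (3) exists in $[-\infty,\infty]$, then $D_P(\hat p,\hat p_0)=E_P\Delta(\hat p,\hat p_0)$.*

**Proof.** Each term of (4) has the law of the logarithm in (3). ■

The existence condition is harmless. Replacing $\hat p$ by $(\hat p+\hat p_0)/2$ bounds the logarithm below by $-\log2$, and by concavity it retains at least half of $\Delta$.

The next lemma is our main tool. Consider a working model $p(z|\theta)=\prod_ip_i(z_i|\theta)$ with positive densities, a prior $\pi$, and its Bayes predictive density $\hat p_\pi$. Let $T$ be a measurable map of the parameter space into itself. It may depend on $C$, but not on $z$ or $J$. Define

$$\hat p_T(z_J|z_{-J})=\int p(z_J|T\theta)\,\pi(d\theta|z_{-J}).\tag{5}$$

Mapping posterior draws in this way is familiar from projection methods (Goutis and Robert, 1998). The first step of the proof below is the standard device of computing cross-validation densities from the full posterior (Gelfand, Dey, and Chang, 1992).

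**LEMMA 2.** *Let $\Lambda(\theta)=\log\{p(z|T\theta)/p(z|\theta)\}$. At any regular data set for which $\Lambda$ is integrable under $\pi(\cdot|z)$,*

$$\Delta(\hat p_T,\hat p_\pi)\ge\frac nN\,E[\Lambda|z].$$

**Proof.** Put $r_J(\theta)=p(z_J|T\theta)/p(z_J|\theta)$. Bayes' rule gives

$$p(z_J|\theta)\,\pi(d\theta|z_{-J})=\hat p_\pi(z_J|z_{-J})\,\pi(d\theta|z).\tag{6}$$

Hence the $J$th ratio in (4) equals $E[r_J|z]$. Every index belongs to a fraction $n/N$ of the sets $J$, so the geometric mean of the $r_J$ is $e^{n\Lambda/N}$. The inequalities of Hölder and Jensen now give

$$\operatorname*{ave}_J\ \log E[r_J|z]\ge\log E[e^{n\Lambda/N}|z]\ge\frac nNE[\Lambda|z].\qquad■$$

To apply the lemma to (1), we standardize by the combined design. Let

$$W=(C'C)^{-1/2},\qquad U=CW,\qquad \mu=W^{-1}\beta,\qquad\hat\mu=U'z.$$

Then $U'U=I$, and $\|\hat\mu\|^2$ is the regression sum of squares of the full data. Let $RSS=\|z-U\hat\mu\|^2$.

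For a measurable $\delta:R^p\to R^p$, which may depend on $C'C$, let $R_Q(\mu,\delta)=E\|\delta(V)-\mu\|^2$ with $V\sim N_p(\mu,I)$. Define the symmetric rule

$$\hat p_\delta(y|x)=\int p\big(y\,|\,W\delta(W^{-1}\beta)\big)\,\pi_U(d\beta|x).\tag{7}$$

To sample from it, one draws $\beta$ from the usual posterior, shrinks the draw, and generates $Y$ from (1).

**THEOREM 1.** *Suppose that $\delta$ has finite risk. At every regular data set,*

$$\Delta(\hat p_\delta,\hat p_U)\ge\frac n{2N}\{p-R_Q(\hat\mu,\delta)\}.\tag{8}$$

*In particular, suppose that $R_Q(\mu,\delta)<p$ for all $\mu$. Then $D_P(\hat p_\delta,\hat p_U)>0$ for every exchangeable $P$ under which $A$ has rank $p$ almost surely and (3) exists.*

**Proof.** Take $T\beta=W\delta(W^{-1}\beta)$. Because $\|z-U\mu\|^2=RSS+\|\mu-\hat\mu\|^2$,

$$\Lambda=\tfrac12\|\mu-\hat\mu\|^2-\tfrac12\|\delta(\mu)-\hat\mu\|^2.$$

Under the full posterior, $\mu\sim N_p(\hat\mu,I)$. The posterior draw thus plays the part of the observation in a normal mean problem whose true mean is $\hat\mu$. It follows that $E[\Lambda|z]=\{p-R_Q(\hat\mu,\delta)\}/2$. Now apply Lemmas 2 and 1. ■

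**Example (James–Stein shrinkage)**

For $p\ge3$, let $\delta(v)=\{1-(p-2)/\|v\|^2\}v$. Its risk is $p-(p-2)^2E\|V\|^{-2}$ (Stein, 1981). By Jensen's inequality and (8), every regular data set satisfies

$$\Delta(\hat p_\delta,\hat p_U)\ge\frac n{2N}\,\frac{(p-2)^2}{p+\|\hat\mu\|^2}>0.\tag{9}$$

The proof of Lemma 2 applies to any family of test sets that covers all rows equally often. When $A=B$, the case of the examples in George and Xu (2008), we may use just the two halves of the data. Then (9) gives dominance whenever $(X,Y)$ and $(Y,X)$ have the same law.

The Bayes rule for the harmonic prior $\pi(\beta)=\|\beta\|^{2-p}$ does not have this property. Take $A=B=I$. By Lemma 2 of George and Xu (2008),

$$\frac{\hat p_\pi(y|x)}{\hat p_U(y|x)}=\frac{m_\pi((x+y)/2;I/2)}{m_\pi(x;I)},$$

where $m_\pi(\cdot;\Sigma)$ is the convolution of $\pi$ with $N_p(0,\Sigma)$. Both convolutions are asymptotic to $\pi$ at infinity. Let $y=2x$ and $\|x\|\to\infty$. The average gain over the two splits then tends to $-(p-2)\log\{3/(2\sqrt2)\}$, which is negative.

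## 3. PREDICTIVE DENSITY ESTIMATION WITH UNKNOWN VARIANCE

The proof of Theorem 1 can be carried out conditionally on other parameters. Consider a working model in which, given $(\beta,\eta)$, the responses are independent with

$$z_i\sim N\big(c_i'\beta+\alpha_i(\eta),\ \sigma_i^2(\eta)\big).\tag{10}$$

Let $\pi$ be the product of Lebesgue measure on $\beta$ and any $\sigma$-finite measure on $\eta$. Taking $\eta=\sigma$ gives (1) with unknown variance. Letting $\eta$ contain latent variables for the $N$ rows gives Student or Laplace errors, random effects, and Gaussian process components. Put

$$W_\eta=\Big(\sum_ic_ic_i'/\sigma_i^2(\eta)\Big)^{-1/2},\qquad T(\beta,\eta)=\big(W_\eta\,\delta(W_\eta^{-1}\beta),\ \eta\big).\tag{11}$$

**THEOREM 2.** *Suppose that $R_Q(\mu,\delta)<p$ for all $\mu$. For any working model (10) with such a prior, the map (11) gives $\Delta(\hat p_T,\hat p_\pi)>0$ at every regular data set. If the working model and prior treat the rows symmetrically, then $D_P(\hat p_T,\hat p_\pi)>0$ for every exchangeable $P$ under which the data are almost surely regular and (3) exists.*

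**Proof.** Let $\hat\mu_\eta=W_\eta\sum_ic_i\{z_i-\alpha_i(\eta)\}/\sigma_i^2(\eta)$. Given $(z,\eta)$, the vector $W_\eta^{-1}\beta$ is $N_p(\hat\mu_\eta,I)$. The calculation in Theorem 1 gives $E[\,|\Lambda|\,|z,\eta]\le p$ and

$$E[\Lambda|z,\eta]=\tfrac12\{p-R_Q(\hat\mu_\eta,\delta)\}>0.$$

Average over $\eta$ and apply Lemmas 2 and 1. ■

Theorem 2 needs $p\ge3$. For the Student density this restriction can be removed by shrinking $\sigma$ along with $\beta$. Under (1) and the prior $d\beta\,d\sigma/\sigma$, let

$$T(\beta,\sigma)=\frac{(\beta,\sigma)}{1+\gamma},\qquad\gamma=\frac p{3N+\|C\beta\|^2/\sigma^2}.\tag{12}$$

**THEOREM 3.** *Let $m>p\ge1$. With $T$ as in (12), every regular data set satisfies*

$$\Delta(\hat p_T,\hat p_t)\ge\frac n{2N}\,\frac{p^2}{3N+p+(N-p)\|\hat\mu\|^2/RSS}>0.$$

*Hence $D_P(\hat p_T,\hat p_t)>0$ for every exchangeable $P$ under which $\hat p_t$ is almost surely defined and (3) exists.*

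**Proof.** Put $k=N-p$, $\tau=1/\sigma$ and $\psi=\tau W^{-1}\beta$. The full posterior density of $(\psi,\tau)$ is proportional to

$$\tau^{k-1}\exp\{-\|\tau z-U\psi\|^2/2\}.$$

The map $T$ fixes $\psi$ and multiplies $\tau$ by $1+\gamma$, where $\gamma=p/(3N+\|\psi\|^2)$. Therefore

$$\Lambda=N\log(1+\gamma)-\gamma\big(\tau^2\|z\|^2-\tau z'U\psi\big)-\tfrac12\gamma^2\tau^2\|z\|^2.$$

Under the posterior, $\tau^2RSS\sim\chi^2_k$ and $\psi|\tau\sim N_p(\tau\hat\mu,I)$. Because $\gamma$ is bounded, $\Lambda$ is integrable.

The $\tau$-derivative of $\tau^k\exp\{-\|\tau z-U\psi\|^2/2\}$ integrates to zero over $(0,\infty)$. This gives

$$E\big[\tau^2\|z\|^2-\tau z'U\psi\ \big|\ \psi,z\big]=k.$$

Since $\tau z'U\psi\le(\tau^2\|z\|^2+\|\psi\|^2)/2$, we also obtain $E[\tau^2\|z\|^2\,|\,\psi,z]\le2k+\|\psi\|^2$. Using $\log(1+\gamma)\ge\gamma-\gamma^2/2$,

$$E[\Lambda|\psi,z]\ge p\gamma-\tfrac12\gamma^2(3N+\|\psi\|^2)=\frac{p^2}{2(3N+\|\psi\|^2)}.$$

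Finally, $E[\|\psi\|^2|z]=p+k\|\hat\mu\|^2/RSS$. Jensen's inequality and Lemmas 2 and 1 complete the proof. ■

Theorem 3 applies even when the only predictor is an intercept. Given a random sample of size $m\ge2$, one rule predicts the next observation better than Student's density does, for every continuous population on the line for which (3) exists.

## 4. DISTRIBUTION-FREE MULTIPLE SHRINKAGE

We now show that the guarantee is compatible with a large risk reduction near an unknown submodel. Let $\Omega$ be a finite family of subspaces $G\subset R^p$ of dimensions $d_G\le p-3$. Give them weights $w_G>0$ that sum to one, and put

$$a_G=p-d_G-2,\qquad\kappa_G=1+d_G+\log(1/w_G).$$

Let $Q_G$ be the orthogonal projection onto the orthogonal complement of $W^{-1}G$. Define

$$F_G(v)=\min_{0<s\le1}\{s\|Q_Gv\|^2-2a_G\log s\}.$$

The minimum is attained at $s_G=\min(1,2a_G/\|Q_Gv\|^2)$, and $\nabla F_G=2s_GQ_Gv$. Following the multiple shrinkage construction of George (1986), set

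$$f(v)=\sum_Gw_G\,e^{-\{F_G(v)+24\kappa_G\}/4},\qquad\delta^*(v)=v+2\nabla\log f(v).\tag{13}$$

Then $\delta^*=\sum_G\rho_G\delta_G$, where $\delta_G(v)=v-s_GQ_Gv$ and $\rho_G(v)$ is the $G$th term of $f$ divided by $f$.

The factor 2 in (13) serves two purposes. Theorem 1 calls for minimaxity at noise variance 1, and the factor 2 is small enough to preserve it. A posterior draw, however, has twice the variance of the least squares estimate, and the factor 2 supplies the right amount of shrinkage at that noise level. The next two lemmas make these statements precise.

**LEMMA 3.** *$R_Q(\mu,\delta^*)<p$ for all $\mu$.*

**Proof.** The function $f_G=e^{-F_G/4}$ has a Lipschitz gradient. Where $\|Q_Gv\|^2>2a_G$, it is a multiple of $\|Q_Gv\|^{-a_G}$, which is harmonic. Where $\|Q_Gv\|^2<2a_G$,

$$\nabla^2f_G=\{\|Q_Gv\|^2/4-(a_G+2)/2\}f_G<0.$$

So $\nabla^2f\le0$ almost everywhere, with strict inequality on a set of positive measure. The field $g=2\nabla\log f$ is bounded and Lipschitz. Stein's (1981) formula then gives

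$$R_Q(\mu,\delta^*)=p+E\{2\operatorname{div}g+\|g\|^2\}=p+4E(\nabla^2f/f)<p.\qquad■$$

The second lemma adapts arguments for exponential weights and penalized model selection (Leung and Barron, 2006; Barron, Birgé, and Massart, 1999).

**LEMMA 4.** *There is an absolute constant $K_0$ such that, for all $\lambda>0$ and $V\sim N_p(\mu,(1+\lambda)I)$,*

$$\big(E\|\delta^*(V)-\mu\|^4\big)^{1/2}\le K_0\Big[\min_G\{\|Q_G\mu\|^2+\kappa_G\}+p(\lambda-1)^2\Big].$$

**Proof.** Write $\xi=V-\mu$. Because $\|\delta^*(V)-V\|^2\le2p$, the squared error is at most $2\|\xi\|^2+4p$. This settles the case $\lambda>2$, so assume $\lambda\le2$.

Let $b_G=\|Q_G\mu\|$. Let $\chi_G$ be the squared length of the projection of $\xi$ on the span of $W^{-1}G$ and $\mu$. Put

$$\omega=\max_G(\chi_G-8\kappa_G)_+,\qquad\zeta=(\|\xi\|^2-2p)^2/p.$$

Since $1+\lambda\le3$, we have $Ee^{\chi_G/8}\le2^{d_G+1}$, and hence $Ee^{\omega/8}\le1+\sum_Gw_G=2$. The fourth central moment of $\chi_p^2$ is at most $60p^2$. Therefore $(E\omega^2)^{1/2}+(E\zeta^2)^{1/2}$ is at most an absolute multiple of $1+p(\lambda-1)^2$.

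Fix $G$, drop it from the notation, and let $t=1-s$. Expanding $\|Q\mu+Q\xi\|^2$ gives

$$\big|\,\|QV\|^2-\|\xi\|^2-b^2\big|\le b^2/2+2\chi.\tag{14}$$

We also have $-2\log s\ge2t+t^2$ and $t\,\big|\|\xi\|^2-2p\big|\le(pt^2+\zeta)/2$. Consequently,

$$\begin{aligned}F(V)-\|\xi\|^2&\ge sb^2/2-2\chi-t\|\xi\|^2+(p-d-2)(2t+t^2)\\&\ge(sb^2+pt^2)/2-2\chi-3(d+2)-\zeta/2.\end{aligned}$$

On the other hand, $\delta_G(V)-\mu=(I-Q)\xi+tQ\xi-sQ\mu$, so

$$\|\delta_G(V)-\mu\|^2\le\chi+2t^2\|\xi\|^2+2sb^2\le\chi+5(sb^2+pt^2)+\zeta.$$

Combine the last two displays, and use $\chi\le8\kappa+\omega$ and $d+2\le2\kappa$. For every $G$,

$$\|\delta_G(V)-\mu\|^2\le10\{F_G(V)+24\kappa_G-\|\xi\|^2\}+21\omega+6\zeta.\tag{15}$$

By the definition of the weights $\rho_G$, for any $H\in\Omega$,

$$\sum_G\rho_G(F_G+24\kappa_G)=-4\log f-4\sum_G\rho_G\log\frac{\rho_G}{w_G}\le-4\log f\le F_H+28\kappa_H.$$

By (14),

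$$F_H(V)\le\|Q_HV\|^2\le\|\xi\|^2+\tfrac32b_H^2+16\kappa_H+2\omega.$$

Averaging (15) with the weights $\rho_G$ and using convexity, we obtain

$$\|\delta^*(V)-\mu\|^2\le15b_H^2+440\kappa_H+41\omega+6\zeta.$$

Taking $L^2$ norms proves the lemma. ■

Let $\hat p^*$ be the rule (7) with $\delta=\delta^*$ when the variance is known. When it is unknown, let $\hat p^*$ be the rule of Theorem 2 with $\delta=\delta^*$, $\eta=\sigma$, and prior $d\beta\,d\sigma/\sigma$. The baseline $\hat p_0$ is $\hat p_U$ in the first case and $\hat p_t$ in the second.

For $n=1$ and fixed $C$, let $\bar R_{KL}$ be the KL risk under (1), averaged over the $N$ choices of the future row. For exchangeable predictors, this is the risk conditional on the unordered rows of $C$. Let $u_i'$ be the $i$th row of $U$, so that $h_i=\|u_i\|^2$ is its leverage.

**THEOREM 4.** *The following hold for both known and unknown variance.*

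*(i) For any $n$, $\Delta(\hat p^*,\hat p_0)>0$ at every regular data set. Hence $D_P(\hat p^*,\hat p_0)>0$ for every exchangeable $P$ under which $\hat p_0$ is almost surely defined and (3) exists.*

*(ii) Suppose that (1) holds, $n=1$, and $h=\max_ih_i\le1/4$. Then, for an absolute constant $K$,*

$$\bar R_{KL}(\hat p^*)\le\frac{K\,p^{2h}}N\ \min_{G\in\Omega}\Big\{\min_{\beta_0\in G}\frac{\|C(\beta-\beta_0)\|^2}{\sigma^2}+1+d_G+\log\frac1{w_G}\Big\}.\tag{16}$$

**Proof.** Part (i) follows from Lemma 3 and Theorems 1 and 2.

For (ii), hold out row $i$ and let $(\beta^*,\sigma^*)$ be a draw from the training posterior. Put

$$\lambda=\sigma^2/\sigma^{*2},\qquad V_i=W^{-1}\beta^*/\sigma^*,\qquad\mu_\lambda=\sqrt\lambda\,W^{-1}\beta/\sigma.$$

With known variance, $\lambda=1$. Otherwise $\lambda$ has the $F_{\nu,\nu}$ distribution, where $\nu=m-p$, and it is independent of $\hat\beta_x$. In both cases its law does not depend on $i$, and

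$$V_i|\lambda\sim N_p\big(\mu_\lambda,\ (1+\lambda)(I-u_iu_i')^{-1}\big).$$

KL divergence is convex in its second argument, so the risk for row $i$ is at most

$$\tfrac12E(\lambda-1-\log\lambda)+\tfrac12E\big[u_i'\{\delta^*(V_i)-\mu_\lambda\}\big]^2.\tag{17}$$

Fix $\lambda$, and let $V=\mu_\lambda+\xi$ with $\xi\sim N_p(0,(1+\lambda)I)$. The density of the law of $V_i$ with respect to that of $V$ is

$$L_i=(1-h_i)^{1/2}\exp\Big\{\frac{(u_i'\xi)^2}{2(1+\lambda)}\Big\}.$$

For $k=1/(2h)\ge2$, we have $EL_i^k\le(1-kh_i)^{-1/2}\le\sqrt2$. For a unit vector $e$, the numbers $(u_i'e)^2$ sum to one and are bounded by $h_i$. Hence

$$\sum_i(u_i'e)^2L_i\le L:=\Big(\sum_ih_iL_i^k\Big)^{1/k}.$$

Because $\sum_ih_i=p$, we have $(EL^2)^{1/2}\le(\sqrt2\,p)^{2h}$. Conditionally on $\lambda$, the Cauchy–Schwarz inequality and Lemma 4 give, for each $G$,

$$\begin{aligned}\sum_iE\big[u_i'\{\delta^*(V_i)-\mu_\lambda\}\big]^2&\le E\big\{L\,\|\delta^*(V)-\mu_\lambda\|^2\big\}\\&\le K_0(\sqrt2\,p)^{2h}\big\{\|Q_G\mu_\lambda\|^2+\kappa_G+p(\lambda-1)^2\big\}.\end{aligned}$$

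Here $\|Q_G\mu_\lambda\|^2=\lambda\min_{\beta_0\in G}\|C(\beta-\beta_0)\|^2/\sigma^2$. This proves (16) for known variance.

For unknown variance, $h\le1/4$ forces $N\ge4p\ge12$, so $\nu\ge\max(8,p,N/2)$. Moreover,

$$E\lambda=\frac\nu{\nu-2},\qquad E\log\lambda=0,\qquad E(\lambda-1)^2=\frac{4\nu+8}{(\nu-2)(\nu-4)}.$$

Thus $E\lambda$, $pE(\lambda-1)^2$, and $N$ times the first term of (17) are bounded by absolute constants. Since $\kappa_G\ge1$, averaging over $\lambda$ gives (16). ■

**Example (All subsets)**

Let $\Omega$ consist of the coordinate subspaces of dimension at most $p-3$, with $w_G\propto2^{-d_G}\binom p{d_G}^{-1}$. Suppose that $\beta$ has $s$ nonzero components, $1\le s\le p-3$, and that $h\le\min(1/4,1/\log p)$. Then (16) gives

$$\bar R_{KL}(\hat p^*)\le K'\,\frac{s\log(ep/s)}N$$

for an absolute constant $K'$. By comparison,

$$\bar R_{KL}(\hat p_U)=-\frac1{2N}\sum_i\log(1-h_i)\ge\frac p{2N}.$$

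The ratio of the risks therefore tends to zero with $s/p$. If every model in $\Omega$ is wrong, and (1) is wrong too, part (i) still applies. We have not tried to optimize the constants.

## 5. DOMINANCE ON EVERY DATA SET IN GENERAL MODELS

It remains to identify what makes these improvements possible. Consider any working model $p(z|\theta)=\prod_ip_i(z_i|\theta)$, with jointly measurable densities relative to $\sigma$-finite measures. Let $\pi$ be a $\sigma$-finite prior under which the marginal density of each $z_{-J}$ is finite almost everywhere.

From now on, null sets refer to the measure $\Pi(d\theta,dz)=\pi(d\theta)\,p(z|\theta)\,dz$. Almost every $z$ is regular. Where a posterior is undefined, set it equal to a fixed probability measure.

Define Markov kernels on the parameter space by

$$\Gamma_Jg(\theta)=E_\theta\,E[g|Z_{-J}],\qquad\Gamma=\operatorname*{ave}_J\ \Gamma_J.$$

One step generates a training sample from $\theta$ and then draws from its posterior. For identically distributed observations, this is the chain of Eaton (1992) for sample size $m$. The operator $\Gamma$ is a self-adjoint contraction on $L^2(\pi)$, with Dirichlet form

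$$\mathcal E(\phi)=\langle\phi,\phi-\Gamma\phi\rangle=\operatorname*{ave}_J\int\big(\phi-E[\phi|z_{-J}]\big)^2d\Pi.$$

We call $\Gamma$ *transient* if there is a set $S$ with $\pi(S)>0$ on which $\sum_{k\ge0}\Gamma^k1_S$ is finite.

**THEOREM 5.**

*(i) If $\Gamma$ is transient, there are predictive densities $\hat p(z_J|z_{-J})$ such that $\Delta(\hat p,\hat p_\pi)\ge0$ at every regular $z$. The inequality is strict on a set of positive measure, and at every regular $z$ if the model densities are positive. If the observations are identically distributed, these densities come from one symmetric rule, and $D_P(\hat p,\hat p_\pi)\ge0$ for every exchangeable $P$ carried by the regular data sets.*

*(ii) If $\Gamma$ is not transient, any predictive densities with $\Delta(\hat p,\hat p_\pi)\ge0$ almost everywhere coincide with $\hat p_\pi$ almost everywhere.*

**Proof.** (i) Let $u=\sum_{k\ge0}\Gamma^k1_S$, so that $u=1_S+\Gamma u$. Put $g=1+u/(1+u)$, with $g=2$ where $u=\infty$. Then $1\le g\le2$. By concavity $\Gamma g\le g$, with strict inequality on $S$. Write $g_J(z)=E[g|z_{-J}]$.

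We divide the factor $g_J/\Gamma_Jg$ among the individual observations by averaging over their orders, as in Shapley (1953). Let $\ell=(\ell_1,\dots,\ell_m)$ be a list of distinct indices, and let $J(\ell)$ be the set of the other $n$ indices. For $0\le k\le m$, obtain $H_{\ell,k}(\theta,z)$ from $g_{J(\ell)}(z)$ by integrating out $z_{\ell_{k+1}},\dots,z_{\ell_m}$ under $\theta$. For $1\le k\le m$, put $r_{\ell,k}=H_{\ell,k}/H_{\ell,k-1}$. Then

$$\int r_{\ell,k}\,p_{\ell_k}(z_{\ell_k}|\theta)\,dz_{\ell_k}=1,\qquad\prod_{k=1}^mr_{\ell,k}=\frac{g_{J(\ell)}(z)}{\Gamma_{J(\ell)}g(\theta)}.\tag{18}$$

The first identity holds for all values of the other coordinates. Define

$$\hat p(z_J|z_{-J})=\int p(z_J|\theta)\Big\{\frac1{m+1}\frac{g(\theta)}{g_J(z)}+\frac m{m+1}\operatorname*{ave}_{(\ell,k):\,\ell_k\in J}r_{\ell,k}(\theta,z)\Big\}\pi(d\theta|z_{-J}).\tag{19}$$

This is a probability density in $z_J$, by the definition of $g_J$ and the first identity in (18). By (6), its ratio to $\hat p_\pi$ is the expectation of the term in braces under $\pi(\cdot|z)$. That ratio lies in $[1/2,2]$. By Jensen's inequality, its logarithm is at least

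$$\frac1{m+1}E\Big[\log\frac g{g_J}+m\operatorname*{ave}_{(\ell,k):\,\ell_k\in J}\log r_{\ell,k}\ \Big|\ z\Big].$$

Averaging over $J$ gives all pairs $(\ell,k)$ equal weight. By the second identity in (18), the terms $\log g_J$ cancel, leaving

$$\Delta(\hat p,\hat p_\pi)\ge\frac1{m+1}E\Big[\log g-\operatorname*{ave}_J\ \log\Gamma_Jg\ \Big|\ z\Big]\ge\frac1{m+1}E\Big[\log\frac g{\Gamma g}\ \Big|\ z\Big].$$

The right side is nonnegative, and it is positive when $\pi(S|z)>0$. This happens on a set of positive measure, and at all regular $z$ if the densities are positive. In the identically distributed case, (19) is unchanged by relabeling the observations, so Lemma 1 applies.

(ii) We use a version of Eaton's (1992) Dirichlet form argument. Let $M=|\mathcal J|$, let $r_J(z)$ be the $J$th ratio in (4), and put $s_J=\min(r_J,M+1)-1$. Then $-1\le s_J\le M$, and the mean of $s_J$ under $\hat p_\pi(\cdot|z_{-J})$ is at most zero. For some $c=c(M)>0$, we have almost everywhere

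$$\operatorname*{ave}_J\ s_J\ge c\operatorname*{ave}_J\ s_J^2.\tag{20}$$

Indeed, if some $r_J\ge M+1$, then $\sum_Js_J\ge1$, and (20) follows because the $s_J$ are bounded. Otherwise (20) follows from $\Delta\ge0$ and $\log r_J\le s_J-s_J^2/\{2(M+1)^2\}$.

For $\phi\in L^2(\pi)$, let $\phi_J=E[\phi|z_{-J}]$ and $\Psi=\operatorname{ave}_J\int\phi^2s_J^2\,d\Pi<\infty$. We have $\int\phi_J^2s_J\,d\Pi\le0$ and $\phi^2-\phi_J^2=2\phi(\phi-\phi_J)-(\phi-\phi_J)^2$. So (20) and the Cauchy–Schwarz inequality yield

$$c\Psi\le\operatorname*{ave}_J\int(\phi^2-\phi_J^2)s_J\,d\Pi\le2\sqrt{\Psi\,\mathcal E(\phi)}+M\mathcal E(\phi).$$

Hence $\Psi\le c'\mathcal E(\phi)$, where $c'$ depends only on $M$.

Suppose that some $s_J$ is not zero almost everywhere. Then $\operatorname{ave}_JE_\theta s_J^2$ is bounded away from zero on a set $S$ with $0<\pi(S)<\infty$. Thus, for some $\epsilon>0$,

$$\epsilon\int_S\phi^2d\pi\le\mathcal E(\phi)\qquad\text{for all }\phi\in L^2(\pi).$$

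Apply this to $u_t=\sum_kt^k\Gamma^k1_S$, where $0<t<1$. Since $u_t\ge0$ and $u_t-t\Gamma u_t=1_S$,

$$\frac\epsilon{\pi(S)}\Big(\int_Su_t\,d\pi\Big)^2\le\mathcal E(u_t)\le\langle u_t,u_t-t\Gamma u_t\rangle=\int_Su_t\,d\pi.$$

Letting $t\uparrow1$ shows that $\sum_k\Gamma^k1_S$ is finite almost everywhere on $S$. After a null set is removed from $S$, this makes $\Gamma$ transient, a contradiction. ■

**COROLLARY 1.** *Suppose that any $m$ rows of $C$ have rank $p$, and give $\beta$ the uniform prior.*

*(i) For the normal working model with known variance, $\Delta(\hat p,\hat p_U)>0$ can be achieved for all $z$ if and only if $p\ge3$.*

*(ii) Let $p\ge3$. For a linear working model with independent errors having any specified positive density, $\Delta(\hat p,\hat p_\pi)>0$ can be achieved for all regular $z$.*

**Proof.** In both cases $\Gamma$ is a random walk on $R^p$, by translation invariance.

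In (i), sufficiency is (9). For necessity, the $k$-step increment is a mixture of centered normal laws whose covariances lie between two fixed positive multiples of $kI$. For any $\beta$ and any $S$ of positive measure, $\Gamma^k1_S(\beta)$ is therefore at least a positive multiple of $k^{-p/2}$. So $\Gamma$ is not transient when $p\le2$, and Theorem 5(ii) applies.

In (ii), choose $p$ linearly independent training rows. Integrating the marginal density over the other training responses gives a finite constant, so the marginal is finite almost everywhere. The increment of the walk is absolutely continuous. A random walk on $R^p$, $p\ge3$, whose increments are not confined to a proper subspace makes finitely many expected visits to every bounded set (Chung and Fuchs, 1951). Theorem 5(i) now applies. ■
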